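\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp error conditions for a projection and contraction algorithm]{Sharp error conditions for the second projection and contraction algorithm with outer perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second projection and contraction algorithm for monotone, Lipschitz continuous variational inequalities. Dong, Gibali, Jiang and Ke proved its convergence under summable outer perturbations that also satisfy a relative error bound with constant $\mu<1-\nu$, where $\nu$ is the parameter of the step size test. We show that, for step sizes bounded away from zero, the exact range is $\mu\le1-\nu$ on every closed convex subset of $\R^n$ that is not affine. For a constant step size and a feasible set with nonempty relative interior, we characterize the solutions that remain stable when the relative bound is dropped. On a LASSO problem, the constant step algorithm then tolerates all summable errors if and only if the $\ell_1$-ball contains a least squares solution. If it contains none, and the LASSO solution is unique and not a vertex, then independent Gaussian errors of size $k^{-p}$ cause almost sure divergence for every $p>0$. We also construct divergent instances of the associated inertial algorithm.
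\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\HH$, and let $F:\HH\to\HH$. The variational inequality (VI) problem asks for a point $x^*\in C$ with
\begin{equation}\label{vi}
\ip{F(x^*)}{x-x^*}\ge0\qquad\forall x\in C.
\end{equation}
The projection and contraction algorithms (PC-algorithms) of He \cite{He} and Sun \cite{Sun} solve it with the predictor of Korpelevich's extragradient method \cite{Kor}, followed by a corrector whose step length is computed from the predictor. In the PC-algorithm II the corrector is projected onto $C$; see also Cai, Gu and He \cite{CGH}. The following conditions are in force throughout.

\begin{condition}\label{c1}
The solution set $SOL(C,F)$ of \eqref{vi} is nonempty.
\end{condition}

\begin{condition}\label{c2}
$F$ is monotone and $L$-Lipschitz continuous on $\HH$.
\end{condition}

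Dong, Gibali, Jiang and Ke \cite[Algorithm 3.7]{DGJK} introduced the following perturbed version.

\begin{algorithm}[PC-algorithm II with outer perturbations]\label{alg}
Fix $\gamma\in(0,2)$, $\nu\in(0,1)$ and $x^0\in\HH$. Given $x^k$, compute
\begin{align*}
y^k&=P_C(x^k-\beta_kF(x^k)+e_1^k),\qquad r^k=x^k-y^k,\\
d^k&=r^k-\beta_k(F(x^k)-F(y^k))+e_1^k,\qquad \rho_k=\frac{\ip{r^k}{d^k}}{\|d^k\|^2},\\
x^{k+1}&=P_C(x^k-\gamma\rho_k\beta_kF(y^k)+e_2^k),
\end{align*}
where $\beta_k>0$ satisfies $\beta_k\|F(x^k)-F(y^k)\|\le\nu\|r^k\|$.
\end{algorithm}

We put $\rho_k=0$ if $d^k=0$. None of our deterministic counterexamples uses this convention. The perturbation $e_1^k$ is exactly what results when the unperturbed algorithm receives the inexact value $F(x^k)-e_1^k/\beta_k$ in place of $F(x^k)$. We call the perturbations \emph{summable} if $\sum_k(\|e_1^k\|+\|e_2^k\|)<\infty$. The known result is the following; the lower bound on $\beta_k$ is left implicit in \cite{DGJK}.

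\begin{theorem}[{\cite[Theorem 3.9]{DGJK}}]\label{known}
Assume that $\inf_k\beta_k>0$, that the perturbations are summable, and that
\begin{equation}\label{rel}
\|e_1^k\|\le\mu\|x^k-y^k\|\qquad\forall k\ge0
\end{equation}
for some $\mu\in[0,1-\nu)$. Then $\{x^k\}$ converges weakly to a solution of \eqref{vi}.
\end{theorem}

One would expect \eqref{rel} to be removable. Summability alone preserves convergence of products of nonexpansive operators \cite{BRZ,BaRZ}, of the extragradient method \cite{DGJT}, and of the other three perturbed schemes in \cite[Sections 3 and 4]{DGJK}. Recent work on proximal point and Tseng algorithms even treats nonsummable errors \cite{LMT}. We know of no earlier result on whether \eqref{rel} is necessary.

The aim of this paper is to find out how far \eqref{rel} can be relaxed. We prove the following.
\begin{itemize}
\item Theorem \ref{known} extends to $\mu=1-\nu$. It fails for every $\mu>1-\nu$, on every $C\subset\R^n$ that is not affine. On affine sets \eqref{rel} is not needed (Theorems \ref{pos} and \ref{sharp}).
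\item Suppose that \eqref{rel} is dropped, the step size is constant, and $C$ has nonempty relative interior. Then a solution is stable under summable perturbations if and only if it satisfies an angle condition (Theorem \ref{crit}). A nonzero multiplier always violates this condition.
\item The failure does not require adversarial errors. For a constant step size in $\R^n$, at a solution with a nonzero multiplier and exactly quadratic growth, Gaussian errors with any polynomial rate of decay cause almost sure divergence (Theorem \ref{random}).
\item Without \eqref{rel}, no rate of decay of positive inertial parameters guarantees convergence of the inertial version of Algorithm \ref{alg} (Theorem \ref{cycle}). The inertial rule used in the experiments of \cite{DGJK} fails on a LASSO problem in $\R^3$ (Theorem \ref{exper}).
\end{itemize}

These failures are caused by negative values of $\rho_k$. If $\rho_k$ is replaced by its positive part in Algorithm \ref{alg}, then \eqref{rel} is unnecessary. Our convergence proofs use standard ideas. With $\mu+\nu<1$, condition \eqref{rel} implies the relative error criterion of Solodov and Svaiter \cite{SS}, and truncating the step length at zero is customary in projective splitting \cite{ES}. The main contribution lies in the converse statements.

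The paper is arranged as follows. Section \ref{sec:pre} collects the tools. Section \ref{sec:conv} determines the range of $\mu$, and Section \ref{sec:res} studies resilience without \eqref{rel}. The inertial algorithm is treated in Section \ref{sec:iner} and sparse signal recovery in Section \ref{sec:lasso}.

\section{Preliminaries}\label{sec:pre}

We write $a^\pm=\max\{\pm a,0\}$. For $y\in C$, let $N_C(y)$ be the normal cone of $C$ at $y$, and let
\[
T(y)=F(y)+N_C(y).
\]
Thus $y$ solves \eqref{vi} if and only if $0\in T(y)$. The projection $P_C$ is nonexpansive, and $y=P_C(q)$ if and only if $y\in C$ and $q-y\in N_C(y)$.

Let $V$ be the closed linear span of $C-C$. The relative interior of $C$ is its interior in $C+V$; it is nonempty if $\HH=\R^n$. Since $N_C(y)+V^\perp=N_C(y)$, we have
\begin{equation}\label{PV}
P_C(q+w)=P_C(q+P_Vw)\qquad\forall q,w\in\HH.
\end{equation}
Monotonicity and the definition of $N_C$ give
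\begin{equation}\label{mon}
\ip{F(p)}{y-p}\le\ip{F(y)}{y-p}\le\ip v{y-p}\qquad\forall p,y\in C,\ v\in T(y).
\end{equation}

The next two facts are the lemmas of Minty and Opial; see \cite{BC}.

\begin{lemma}\label{std}
{\rm(i)} A point $x\in C$ solves \eqref{vi} if and only if $\ip{F(p)}{x-p}\le0$ for all $p\in C$.

{\rm(ii)} Let $S\subset\HH$ be nonempty. If $\lim_k\|x^k-p\|$ exists for every $p\in S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.
\end{lemma}

We also need the contraction estimate of \cite{CGH}, in a form that keeps track of the sign of the step length.

\begin{lemma}\label{basic}
Let $x,g,d\in\HH$ and $y\in C$ satisfy $d-g\in N_C(y)$. Put $r=x-y$ and $\rho=\ip rd/\|d\|^2$, with $\rho=0$ if $d=0$.

{\rm(i)} For $z=P_C(x-\gamma\rho^+g)$ and every $p\in C$,
\[
\|z-p\|^2\le\|x-p\|^2-\gamma(2-\gamma)(\rho^+\|d\|)^2-2\gamma\rho^+\ip g{y-p}.
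\]

{\rm(ii)} If $r\ne0$ and $\|d-r\|\le\theta\|r\|$ with $\theta<1$, then $d\ne0$,
\[
\frac12\le\rho\le\frac1{1-\theta}\qquad\text{and}\qquad\rho\|d\|\ge\frac{1-\theta}2\|r\|.
\]
\end{lemma}

\begin{proof}
(i) Let $h=\gamma\rho^+$. The inequality $\ip{x-hg-z}{p-z}\le0$ reads
\[
\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2-2h\ip g{z-y}-2h\ip g{y-p}.
\]
Since $z\in C$, we have $\ip g{z-y}\ge\ip d{z-y}=\ip dr-\ip d{x-z}$. Now use $h\ip dr=\gamma(\rho^+\|d\|)^2$ and $2h\ip d{x-z}-\|x-z\|^2\le h^2\|d\|^2$.

(ii) Squaring $\|d-r\|\le\|r\|$ gives $\|d\|^2\le2\ip rd$. Moreover, $\|d\|\ge(1-\theta)\|r\|$ and $\rho\|d\|\le\|r\|$. The claims follow.
\end{proof}

By a \emph{constant step size} we mean $\beta_k\equiv\beta$ with $\beta L\le\nu$. In proofs about this case we replace $F$ by $\beta F$, so that $\beta=1$ and $F$ is $\nu$-Lipschitz continuous.

\section{Convergence of the PC-algorithm II under relative errors}\label{sec:conv}

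In this section we find the exact range of the constant in \eqref{rel}. The definition of $y^k$ and the step size test give
\begin{equation}\label{dk}
d^k-\beta_kF(y^k)\in N_C(y^k),\qquad\|d^k-r^k\|\le\nu\|r^k\|+\|e_1^k\|.
\end{equation}
If $\rho_k<0$, then $\|d^k-r^k\|>\|r^k\|$. Hence
\begin{equation}\label{neg}
\rho_k<0\quad\Longrightarrow\quad|\rho_k|\,\|d^k\|\le\|r^k\|<\frac{\|e_1^k\|}{1-\nu}.
\end{equation}
Put $z^k=P_C(x^k-\gamma\rho_k^+\beta_kF(y^k))$. By Lemma \ref{basic}(i), \eqref{mon} and \eqref{PV}, for every solution $x^*$,
\begin{align}
\|z^k-x^*\|^2&\le\|x^k-x^*\|^2-\gamma(2-\gamma)(\rho_k^+\|d^k\|)^2,\label{fej}\\
\|x^{k+1}-z^k\|&\le\|e_2^k\|+\gamma\rho_k^-\beta_k\|P_VF(y^k)\|.\label{back}
\end{align}

\begin{lemma}\label{conv}
Assume that $\inf_k\beta_k>0$ and $\sum_k\|x^{k+1}-z^k\|<\infty$. Assume also that $e_1^k\to0$, or that \eqref{rel} holds with $\mu<1-\nu$. Then $\{x^k\}$ converges weakly to a solution.
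\end{lemma}

\begin{proof}
Let $x^*$ be any solution. By \eqref{fej},
\[
\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\|x^{k+1}-z^k\|.
\]
So $\|x^k-x^*\|$ converges, and $\|z^k-x^*\|$ has the same limit. Then \eqref{fej} gives $\rho_k^+\|d^k\|\to0$.

At each index with $\|e_1^k\|\le\mu\|r^k\|$, where $\mu<1-\nu$, Lemma \ref{basic}(ii) gives $(1-\nu-\mu)\|r^k\|\le2\rho_k^+\|d^k\|$. If we only know that $e_1^k\to0$, we use this with $\mu=(1-\nu)/2$ and note that $\|r^k\|<\|e_1^k\|/\mu$ at the other indices. In both cases $r^k$, $e_1^k$ and $d^k$ tend to zero.

Since $d^k/\beta_k\in T(y^k)$, it follows from \eqref{mon} and Lemma \ref{std}(i) that all weak cluster points of $\{x^k\}$ are solutions. Lemma \ref{std}(ii) completes the proof.
\end{proof}

\begin{theorem}\label{pos}
Assume that $\inf_k\beta_k>0$ and $\sum_k\|e_2^k\|<\infty$. A sequence generated by Algorithm \ref{alg} converges weakly to a solution of \eqref{vi} in each of the following cases:
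\begin{enumerate}
\item[(i)] \eqref{rel} holds with $\mu<1-\nu$;
\item[(ii)] \eqref{rel} holds with $\mu=1-\nu$, and $e_1^k\to0$;
\item[(iii)] $C$ is affine and $\sum_k\|e_1^k\|<\infty$;
\item[(iv)] $\rho_k$ is replaced by $\rho_k^+$ in the definition of $x^{k+1}$, and $e_1^k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases (i) and (ii), \eqref{neg} shows that $\rho_k\ge0$. Thus $\|x^{k+1}-z^k\|\le\|e_2^k\|$ in cases (i), (ii) and (iv). In case (iii) we have $N_C(y^k)=V^\perp$, so $\beta_kP_VF(y^k)=P_Vd^k$. By \eqref{neg}, the last term of \eqref{back} is then at most $\gamma\|e_1^k\|/(1-\nu)$. In all four cases we can apply Lemma \ref{conv}, whose proof does not use the formula for $x^{k+1}$.
\end{proof}

We now show that the constant in (ii) cannot be increased on any set in $\R^n$ that is not covered by (iii).

\begin{theorem}\label{sharp}
Let $C\subset\R^n$ be closed, convex and not affine. Let $\gamma\in(0,2)$, $\nu\in(0,1)$ and $\mu>1-\nu$. There are a convex function with $\nu$-Lipschitz gradient $F$ satisfying Condition \ref{c1}, a point $x^0\in C$, and summable perturbations satisfying \eqref{rel}, for which Algorithm \ref{alg} with $\beta_k\equiv1$ diverges.

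Moreover, $d^k\ne0$, $e_2^k=0$ and $e_1^k=\alpha_k(x^k-x^{k-1})$ for all $k$, where $\alpha_k\in[0,1]$ and $x^{-1}=x^0$.
\end{theorem}

\begin{proof}
Take $p$ in the relative interior of $C$, and a point of the relative boundary nearest to $p$. After a translation the latter point is $0$. Write $p=\ell u$ with $\ell>0$ and $\|u\|=1$. The ball in $V$ with center $p$ and radius $\ell$ lies in $C$. A hyperplane of $V$ that supports $C$ at $0$ also supports this ball, so $-u\in N_C(0)$. Consequently $P_C(su)=s^+u$ for all $s\le\ell$.

Choose an integer $N\ge2$ with $1/(N-1)\le\mu+\nu-1$, and define
\[
\omega=\frac{(1-\nu)\ell}{4N+1},\qquad\phi(s)=\omega+\nu\min\{s,\omega\},\qquad F(x)=\phi(\ip xu)\,u.
\]
Then $F$ is the $\nu$-Lipschitz gradient of a convex function, and $0$ is a solution. All vectors below lie on the line $\R u$, which we identify with $\R$.

For $s>0$ put
\[
y=(s-\phi(s))^+,\qquad\rho=\frac{s-y}{s-y-\phi(s)+\phi(y)},\qquad\psi(s)=s-\gamma\rho\,\phi(y).
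\]
An unperturbed step maps $s\in(0,\ell]$ to $\psi(s)^+$ and has $d\ne0$. The function $\psi$ is continuous. Since $1\le\rho\le1/(1-\nu)$ and $\omega\le\phi(y)\le2\omega$,
\[
\gamma\omega\le s-\psi(s)\le\frac{4\omega}{1-\nu}.
\]
In particular, $\psi$ takes every positive value. For $j\ge0$ let $\epsilon_j=2^{-j-1}\gamma\omega$, which is less than $\omega$. Taking $N$ successive preimages of $\epsilon_j$, we find $a_j\in[N\gamma\omega,\ell]$ from which $N$ unperturbed steps lead to $\epsilon_j$.

Start at $a_0$. On arrival at $x^k=\epsilon_j$, use
\[
e_1^k=-(1-\nu+\theta_j)\epsilon_j,\qquad\theta_j=\frac{\gamma\omega}{a_{j+1}-\epsilon_j}\in\Big(0,\frac1{N-1}\Big].
\]
Then $y^k=(-\omega-\theta_j\epsilon_j)^+=0$, $r^k=\epsilon_j$ and $d^k=-\theta_j\epsilon_j$. Therefore $\rho_k=-1/\theta_j$ and
\[
x^{k+1}=\epsilon_j+\gamma\omega/\theta_j=a_{j+1}.
\]
Let all other perturbations be zero. The sequence visits every $a_j$ and every $\epsilon_j$, so it diverges.

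The perturbations are summable, and they satisfy \eqref{rel} by the choice of $N$. Finally, at a perturbed step $x^k-x^{k-1}\le-\gamma\omega\le e_1^k<0$, which gives the required $\alpha_k$.
\end{proof}

\section{The perturbation resilience of the PC-algorithm II}\label{sec:res}

In this section we drop \eqref{rel} and ask which individual problems the algorithm still solves. The step size is constant.

\subsection{Summable perturbations}

\begin{definition}
A solution $x^*$ is \emph{stable} if for every $\varepsilon>0$ there is $\delta>0$ such that, for Algorithm \ref{alg},
\[
\|x^0-x^*\|+\sum_k(\|e_1^k\|+\|e_2^k\|)\le\delta\quad\Longrightarrow\quad\sup_k\|x^k-x^*\|\le\varepsilon.
\]
It satisfies the \emph{angle condition} if there are $K>0$ and a neighborhood $U$ of $x^*$ such that
\begin{equation}\label{angle}
\|P_VF(y)\|\le K\|v\|\qquad\forall y\in C\cap U,\ v\in T(y).
\end{equation}
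\end{definition}

When $V=\HH$, condition \eqref{angle} says that the nonzero vectors $-F(y)$ make an angle with $N_C(y)$ that is bounded away from zero. It fails whenever the multiplier $P_VF(x^*)$ is nonzero, as the choice $y=x^*$, $v=0$ shows.

\begin{lemma}\label{jump}
Suppose that $p+\{w\in V:\|w\|\le a\}\subset C$ with $a>0$, and that the angle condition fails at a solution $x^*$. Then there are $x_j\in C$ and $e_j\in\HH$, with $x_j\to x^*$ and $e_j\to0$, such that the step from $x_j$ with perturbations $(e_j,0)$ has $d\ne0$, and its result $x_j'$ satisfies
\[
\liminf_{j\to\infty}\|x_j'-x^*\|\ge\frac a{1+\|p-x^*\|}.
\]
\end{lemma}

\begin{proof}
There are $y_j\to x^*$ in $C$ and $v_j\in T(y_j)$ with $\|P_VF(y_j)\|>j\|v_j\|$. Replacing $v_j$ by $P_Vv_j$, we may assume that $v_j\in V$. Write
\[
v_j-P_VF(y_j)=g_jn_j,\qquad g_j>0,\quad\|n_j\|=1.
\]
Then $n_j\in N_C(y_j)\cap V$, the numbers $g_j$ are bounded, and $\|v_j\|/g_j\to0$. Since $p+an_j\in C$, we have $a_j:=\ip{n_j}{y_j-p}\ge a$.

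Choose $\eta_j>0$ with $\eta_j\to0$ and $\|v_j\|/(\eta_jg_j)\to0$. For large $j$ define
\begin{gather*}
x_j=y_j+\frac{\eta_j}{\gamma a_j}(p-y_j)\in C,\qquad d_j=v_j+\eta_jg_jn_j\in T(y_j),\\
e_j=d_j-(x_j-y_j)+F(x_j)-F(y_j).
\end{gather*}
Then $x_j\to x^*$ and $e_j\to0$. As $x_j-F(x_j)+e_j=y_j+d_j-F(y_j)$, the step from $x_j$ has predictor $y_j$ and direction $d_j$. We have
\[
d_j=\eta_jg_j(n_j+o(1)),\qquad P_VF(y_j)=-g_j(n_j+o(1)).
\]
Hence the step length is $-(1+o(1))/(\gamma g_j)$, and \eqref{PV} gives $x_j'=z_j+o(1)$, where $z_j=P_C(y_j-n_j)$. Finally,
\begin{align*}
0&\ge\ip{y_j-n_j-z_j}{p-z_j}\\
&=\ip{y_j-z_j}{p-y_j}+\|y_j-z_j\|^2+a_j+\ip{n_j}{z_j-y_j}\\
&\ge a-(1+\|p-y_j\|)\|z_j-y_j\|.
\end{align*}
Letting $j\to\infty$ proves the claim.
\end{proof}

\begin{theorem}\label{crit}
Assume that the step size is constant and that $C\subset\HH$ has nonempty relative interior. A solution of \eqref{vi} is stable if and only if it satisfies the angle condition.
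\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{jump}. Conversely, let $\varepsilon$ be so small that \eqref{angle} holds for $\|y-x^*\|\le2\varepsilon$. Put $K'=1+\gamma K/(1-\nu)$ and $\delta=(1-\nu)\varepsilon/K'$.

Suppose that $\|x^k-x^*\|\le\varepsilon$. If $\rho_k<0$, then \eqref{neg} gives $\|y^k-x^*\|\le2\varepsilon$, and therefore
\[
\rho_k^-\|P_VF(y^k)\|\le K|\rho_k|\,\|d^k\|\le\frac{K\|e_1^k\|}{1-\nu}.
\]
For either sign of $\rho_k$, \eqref{fej} and \eqref{back} now yield
\[
\|x^{k+1}-x^*\|\le\|x^k-x^*\|+K'(\|e_1^k\|+\|e_2^k\|).
\]
By induction, $\|x^k-x^*\|\le K'\delta\le\varepsilon$ for all $k$.
\end{proof}

In finite dimensions this local criterion has a global counterpart.

\begin{theorem}\label{global}
Assume that $\HH=\R^n$, that the step size is constant, and that $SOL(C,F)$ is bounded.
\begin{enumerate}
\item[(i)] If every solution satisfies the angle condition, then Algorithm \ref{alg} converges to a solution for all summable perturbations.
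\item[(ii)] If no solution satisfies it, then for every $x^0$ and every $\delta>0$ there are perturbations with $\sum_k(\|e_1^k\|+\|e_2^k\|)\le\delta$ for which $\{x^k\}$ diverges and all $d^k$ are nonzero.
\end{enumerate}
In particular, if the solution is unique, the angle condition is necessary and sufficient for convergence under all summable perturbations.
\end{theorem}

\begin{proof}
(i) If only finitely many $\rho_k$ are negative, Lemma \ref{conv} applies. Otherwise, consider the indices with $\rho_k<0$. Along them $r^k\to0$ and $d^k\to0$, by \eqref{neg} and \eqref{dk}. Also, by \eqref{mon},
\[
\ip{F(p)}{y^k-p}\le\|d^k\|\,\|y^k-p\|\qquad\forall p\in C.
\]
Suppose that $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to w$ along a subsequence of these indices. Then $w$ is a recession direction of $C$, and $\ip{F(p)}w\le0$ for all $p\in C$. By Lemma \ref{std}(i), the solution set contains a ray, which is impossible.

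Thus these $y^k$ have a cluster point. It is a solution by Lemma \ref{std}(i), and it is also a cluster point of $\{x^k\}$. By Theorem \ref{crit} it is stable. Applying stability to tails of $\{x^k\}$ gives convergence.

(ii) From the current point, take unperturbed steps as long as the iterate is not a solution. By Lemma \ref{basic}(ii), these steps have $d^k\neq0$ and $\rho_k\ge1/2$. There are two possibilities.

If the steps never stop, the iterates converge to a solution $x^*$, and
\[
0\ne\frac{x^k-x^{k+1}}{\gamma\rho_k}+F(x^{k+1})-F(y^k)\in T(x^{k+1}),
\]
where these vectors tend to zero. If the steps stop at a solution $x^*$, then $x^*$ is not an interior point of $C$, since otherwise \eqref{angle} would hold with $K=1$. So the convex set $T(x^*)$ contains $0$ and is not a singleton.

In both cases we reach a point $x\in C$ as close to $x^*$ as we wish, with a nonzero $v\in T(x)$ as small as we wish. Let $x_j$ and $e_j$ be given by Lemma \ref{jump}, with $j$ large. At $x$, use the perturbations $(v,x_j-x)$. Then $y=x$, $d=v$ and $\rho=0$, so the next iterate is $x_j$. Next use the perturbations $(e_j,0)$. The resulting step has length at least
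\[
c=\tfrac12\inf\{a/(1+\|p-z\|):z\in SOL(C,F)\}>0,
\]
where $p$ and $a$ are fixed once and for all.

Repeat this construction, using perturbations of total size at most $2^{-i}\delta$ in the $i$th round, $i\ge1$. Infinitely many steps have length at least $c$, so the sequence diverges.
\end{proof}

\begin{example}
The angle condition can fail even when $F(x^*)=0$. Let $C=\R\times[0,\infty)$ and $F=I-P_D$, where $D$ is the closed unit disc centered at $(0,-1)$. The only solution is the point of tangency $0$. At $y=(s,0)$ with $s\ne0$ we have $F(y)=\lambda(s,1)$ for some $\lambda>0$, and $\lambda(s,0)\in T(y)$. Thus \eqref{angle} fails as $s\to0$, and the algorithm is not resilient on this consistent feasibility problem.
\end{example}

\subsection{Random perturbations}

We now allow noise in both evaluations of $F$. Consider
\begin{equation}\label{noisy}
\begin{aligned}
y^k&=P_C(x^k-\beta F(x^k)+\epsilon_k\xi_k),\qquad g^k=\beta F(y^k)+\epsilon_k\xi_k',\\
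d^k&=r^k-\beta F(x^k)+\epsilon_k\xi_k+g^k,\qquad x^{k+1}=P_C(x^k-\gamma\rho_kg^k),
\end{aligned}
\end{equation}
with $r^k$ and $\rho_k$ defined as before. For $\xi_k'=0$ this is Algorithm \ref{alg} with $e_1^k=\epsilon_k\xi_k$ and $e_2^k=0$.

\begin{condition}\label{noise}
The positive numbers $\epsilon_k$ satisfy $\epsilon_k\to0$ and $\epsilon_{k+1}/\epsilon_k\to1$. The pairs $(\xi_k,\xi_k')$ are independent and identically distributed, $\mathbb E\log(1+\|\xi_0\|+\|\xi_0'\|)<\infty$, and the support of their law contains $\{(w,0):\|w\|\le1\}$.
\end{condition}

For example, one can take $\epsilon_k=(k+1)^{-p}$ with any $p>0$, standard Gaussian $\xi_k$, and $\xi_k'$ either zero or an independent copy of $\xi_k$. For $p>1$ these errors are almost surely summable.

\begin{theorem}\label{random}
Let $\HH=\R^n$ and $\beta L\le\nu<1$. Let $x^*$ be a solution for which there are $m,M>0$ such that
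\begin{enumerate}
\item[(a)] $P_VF(x^*)\ne0$;
\item[(b)] $\ip{F(y)}{y-x^*}\ge m\|y-x^*\|^2$ for all $y\in C$ near $x^*$;
\item[(c)] for every small $t>0$, some $z\in C$ satisfies $\|z-x^*\|=t$ and $\ip{F(x^*)}{z-x^*}\le Mt^2$.
\end{enumerate}
Then $x^*$ is the only solution. There is $c>0$, independent of $x^0$ and of the noise, such that under Condition \ref{noise} the iterates \eqref{noisy} satisfy
\[
\limsup_{k\to\infty}\|x^k-x^*\|\ge c\qquad\text{almost surely}.
\]
If $\xi_k'=0$, then also $\liminf_k\|x^k-x^*\|=0$ almost surely, so the sequence diverges, provided that $\epsilon_k\xi_k\to0$ almost surely.
\end{theorem}

Assumption (b) holds if $F$ is strongly monotone. Assumption (c) holds if $x^*$ is not an extreme point of $C$, and also if $C$ is a Euclidean ball and $n\ge2$.

\begin{proof}
Uniqueness follows from (b) and the convexity of the solution set. The last assertion follows from the first two paragraphs of the proof of Theorem \ref{global}(i): when $e_2^k=0$, they produce a cluster point in $SOL(C,F)$ using only $e_1^k\to0$.

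For the main assertion, normalize so that $x^*=0$ and $\beta=1$. Choose $\delta>0$ such that (b) holds for $\|y\|\le3\delta$. Consider one step from $x$ to $x'$, with errors $e=\epsilon\xi$ and $e'=\epsilon\xi'$. We have
\[
d-e'\in T(y),\qquad\|d-r\|\le\nu\|r\|+\|e\|+\|e'\|,\qquad\|d-e'\|\le2\|r\|+\|e\|.
\]
By \eqref{mon} and (b),
\begin{equation}\label{qg}
\ip{d-e'}y\ge\ip{F(y)}y\ge m\|y\|^2\qquad\text{if }\|y\|\le3\delta.
\end{equation}

\emph{Step 1. There are $\kappa,q\in(0,1)$ such that $\|x'\|\le q\|x\|$ whenever $0<\|x\|\le\delta$ and $\|e\|+\|e'\|\le\kappa\|x\|$.}

Since $0=P_C(-F(0))$, we have $\|y\|\le2\|x\|+\|e\|\le3\|x\|$. By \eqref{qg}, $m\|y\|\le2\|r\|+\kappa\|x\|$. For $\kappa\le m/2$, the inequality $\|x\|\le\|r\|+\|y\|$ then gives $\|r\|\ge c_1\|x\|$, where $c_1=m/(2m+4)$.

If also $\kappa\le(1-\nu)c_1/2$, then Lemma \ref{basic}(ii) applies with $\theta=(1+\nu)/2$. Moreover, $\ip gy\ge-\|e'\|\|y\|\ge-3\kappa\|x\|^2$. Lemma \ref{basic}(i) yields
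\[
\|x'\|^2\le\Big(1-\frac{\gamma(2-\gamma)(1-\theta)^2c_1^2}4+\frac{6\gamma\kappa}{1-\theta}\Big)\|x\|^2.
\]
It remains to take $\kappa$ small enough.

\emph{Step 2. There are $\eta,\pi>0$ and $c\in(0,\delta]$ such that, if $\epsilon$ is small and $\|x\|\le\eta\epsilon$, then $\|x'\|\ge c$ with probability at least $\pi$.}

Put
\[
\Lambda=2M+5,\qquad t=\frac\epsilon\Lambda,\qquad c_2=\frac m{8\Lambda^2},\qquad\eta=\min\Big\{\frac1{4\Lambda},\frac{c_2}{11}\Big\},
\]
and take $z$ from (c). Consider the event
\[
\|e-\Lambda z\|\le t/2,\qquad\|e'\|\le\eta\epsilon.
\]
It occurs whenever $(\xi,\xi')$ lies in a ball of fixed radius about $(z/t,0)$. By Condition \ref{noise} and compactness of the unit sphere, its probability is at least some $\pi>0$.

On this event, $y=P_C(-F(0)+\Lambda z+w)$ with $\|w\|\le2\|x\|+t/2\le t$. Hence $\|y\|\le2\epsilon$ and
\[
\ip{\Lambda z+w-y}{z-y}\le\ip{F(0)}{z-y}\le Mt^2.
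\]
If $\|y\|\le t/2$, the left side would be at least $(\Lambda/2-9/4)t^2>Mt^2$. Therefore $\|y\|>t/2$.

We also have $\|r\|\le3\epsilon$ and $\|d\|\le9\epsilon$. By \eqref{qg},
\[
\ip rd=\ip xd-\ip y{e'}-\ip y{d-e'}\le11\eta\epsilon^2-2c_2\epsilon^2\le-c_2\epsilon^2.
\]
It follows that $\|d\|\ge c_2\epsilon/3$ and $c_2/81\le-\rho\le9/c_2$. Consequently,
\[
x'=P_C(\lambda F(0))+O(\epsilon),\qquad\lambda=-\gamma\rho\in[\gamma c_2/81,\,9\gamma/c_2].
\]
If $P_C(\lambda F(0))=0$ for some $\lambda>0$, then both $F(0)$ and $-F(0)$ lie in $N_C(0)$, contrary to (a). So $\|P_C(\lambda F(0))\|$ has a positive minimum on the above interval. Let $c$ be the smaller of $\delta$ and half this minimum.

\emph{Step 3. Conclusion.}

Fix $\bar q\in(q,1)$. Choose $k_0$ such that, for $k\ge k_0$, Step 2 applies and $q\epsilon_k/\epsilon_{k+1}\le\bar q$. Put
\[
D_k=\frac{\|x^k\|}{\epsilon_k},\qquad p_j=\mathbb P\big(\|\xi_0\|+\|\xi_0'\|\le\kappa\eta\bar q^{-j}\big)\quad(j\ge0).
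\]
Each $p_j$ is positive, and the logarithmic moment gives $\sum_j(1-p_j)<\infty$. Thus $\Pi=\prod_jp_j>0$.

Suppose that $k\ge k_0$, $\|x^k\|\le\delta$ and $D_k\le\eta\bar q^{-J}$. We claim that, conditionally on the past, $D_l\le\eta$ for some $l\ge k$ with probability at least $\prod_{j<J}p_j$. This is clear for $J=0$. For $J\ge1$ we may assume, by induction, that $D_k>\eta\bar q^{-(J-1)}$. Then Step 1 applies with probability at least $p_{J-1}$. It gives $\|x^{k+1}\|\le\delta$ and $D_{k+1}\le\eta\bar q^{-(J-1)}$, and the claim follows by induction.

Let $E_N$ be the event that $\|x^l\|<c$ for all $l\ge N$, and let $\mathcal F_k$ be generated by the noise before step $k$. The claim and Step 2 show that
\[
\mathbb P(E_N\mid\mathcal F_k)\le1-\pi\Pi\qquad\forall k\ge\max\{N,k_0\}.
\]
By L\'evy's zero--one law, the left side converges almost surely to the indicator of $E_N$. Hence $\mathbb P(E_N)=0$ for every $N$.
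\end{proof}

\section{Divergence of the inertial PC-algorithm II}\label{sec:iner}

The inertial algorithm called iPC II-1 in \cite[Section 5]{DGJK} is Algorithm \ref{alg} with
\begin{equation}\label{iner}
e_i^k=\alpha_k^{(i)}(x^k-x^{k-1}),\qquad\alpha_k^{(i)}\in[0,1],\quad i=1,2.
\end{equation}
We take $x^{-1}=x^0$. Theorems \ref{pos} and \ref{sharp} give the following.

\begin{corollary}
Fix $\gamma\in(0,2)$ and $\nu\in(0,1)$. The conditions $\inf_k\beta_k>0$, \eqref{rel} and summability of \eqref{iner} guarantee weak convergence of iPC II-1 on all problems satisfying Conditions \ref{c1} and \ref{c2} if and only if $\mu\le1-\nu$.
\end{corollary}

The range printed in \cite[Theorem 5.3]{DGJK} is $\mu\in[0,\nu)$, possibly a misprint for $[0,1-\nu)$. As printed, that statement is false for every $\nu>1/2$.

One may hope to replace \eqref{rel} by making the inertial parameters sufficiently small. The next theorem excludes this. Its problem does not depend on the inertial parameters.

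\begin{theorem}\label{cycle}
Let $\gamma\in(0,2)$, $\nu\in(0,1)$ and $\beta_k\equiv1$. Put $\lambda=\gamma\nu/(1+\nu^2)$ and $\omega=8/\lambda$. Let $C\subset\R^2$ be the triangle with vertices $0$, $(1,0)$ and $v=(-1,1)$, and let $F(x)=\nu x+(0,\omega)$. For all $\alpha_k^{(1)}\in(0,1]$ and $\alpha_k^{(2)}\in[0,1]$, iPC II-1 started at $v$ generates the sequence $v,0,v,0,\dots$, and all $d^k$ are nonzero.
\end{theorem}

\begin{proof}
Since $\lambda\le\gamma/2<1$, we have $\omega\ge8$ and $\gamma\omega\ge16$. Also $N_C(0)=\{q:q_2\le q_1\le0\}$, so $P_C(cv-(0,t))=0$ whenever $0\le2c\le t$.

Let $x^k=v$ and $x^{k-1}\in\{0,v\}$. Then $e_i^k=a_iv$ with $a_i\in[0,1]$. With $c=1-\nu+a_1\in(0,2)$ we get
\[
y^k=P_C(cv-(0,\omega))=0,\qquad d^k=cv,\qquad\rho_k=1/c\ge1/2.
\]
Hence $x^{k+1}=P_C((1+a_2)v-(0,\gamma\rho_k\omega))=0$.

Now let $x^k=0$ and $x^{k-1}=v$. Then $e_i^k=a_i(1,-1)$ with $a_1\in(0,1]$ and $a_2\in[0,1]$. We get
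\[
y^k=(a_1,0),\qquad d^k=a_1(\nu,-1),\qquad\rho_k=-\frac\nu{1+\nu^2}.
\]
Hence $x^{k+1}=P_C(q)$ with $q=\lambda(\nu a_1,\omega)+a_2(1,-1)$. Here $0\le q_1\le2$ and $q_2\ge7$. So $q-v$ has a nonpositive inner product with both edge directions $(1,-1)$ and $(2,-1)$ at $v$. Therefore $x^{k+1}=v$.
\end{proof}

In this example the solution is a degenerate vertex. The next section contains an example whose solution lies in the relative interior of a facet.

\section{Application to sparse signal recovery}\label{sec:lasso}

The numerical experiments of \cite{DGJK} concern the LASSO problem \cite{Tib}
\begin{equation}\label{lasso}
\min\big\{\tfrac12\|Ax-b\|^2:\ x\in\R^n,\ \|x\|_1\le R\big\},\qquad R>0.
\end{equation}
This is \eqref{vi} with $F(x)=A^T(Ax-b)$ and with $C$ the $\ell_1$-ball. Let $R_0$ be the smallest $\ell_1$-norm of an unconstrained least squares solution.

\begin{theorem}
Apply Algorithm \ref{alg} with a constant step size to \eqref{lasso}.
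\begin{enumerate}
\item[(i)] If $R\ge R_0$, it converges to a solution for all summable perturbations.
\item[(ii)] If $R<R_0$, then from every starting point it diverges for some perturbations of arbitrarily small total size.
\item[(iii)] Suppose that $R<R_0$ and that the solution is unique and has at least two nonzero entries. Then Theorem \ref{random} applies. In particular, the algorithm diverges almost surely if $e_2^k=0$ and $e_1^k=(k+1)^{-p}\xi_k$, where $p>0$ and the $\xi_k$ are independent standard Gaussian vectors.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix a solution $x^*$. The solution set is $S=\{x\in C:Ax=Ax^*\}$, and $F=0$ on $S$. Hoffman's error bound \cite{Hof} gives $\kappa>0$ such that $\operatorname{dist}(y,S)\le\kappa\|A(y-x^*)\|$ for all $y\in C$. For $\bar y=P_S(y)$ and $v\in T(y)$, \eqref{mon} yields
\[
\|A(y-\bar y)\|^2=\ip{F(y)}{y-\bar y}\le\kappa\|v\|\,\|A(y-\bar y)\|.
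\]
Hence $\|F(y)\|\le\kappa\|A\|\,\|v\|$, and Theorem \ref{global}(i) applies.

(ii) Here $V=\R^n$ and $F$ has no zero in $C$, so Theorem \ref{global}(ii) applies.

(iii) Assumption (a) holds as in (ii). Since $x^*$ is not a vertex, there is $u\ne0$ with $x^*\pm u\in C$. Then $\ip{F(x^*)}u=0$, which gives (c).

The unit feasible directions $u$ at $x^*$ form a compact set. On it $\ip{F(x^*)}u\ge0$, and uniqueness implies that $\|Au\|^2+\ip{F(x^*)}u>0$. Let $m>0$ be the minimum of this sum. For $y=x^*+tu\in C$ with $0<t\le1$,
\[
\ip{F(y)}{y-x^*}=t^2\|Au\|^2+t\ip{F(x^*)}u\ge mt^2.
\]
This is (b). Finally, $(k+1)^{-p}\xi_k\to0$ almost surely by the Borel--Cantelli lemma.
\end{proof}

In \cite[Section 6]{DGJK}, iPC II-1 is run with
\begin{equation}\label{rule}
\gamma=1,\qquad\alpha_k^{(1)}=\alpha_k^{(2)}=0.4\min\Big\{1,\frac1{k^2\|x^k-x^{k-1}\|}\Big\}.
\end{equation}
This rule makes the perturbations summable. The value $0.4$ was chosen because the relative error bound was observed to hold in simulations. It does not guarantee convergence.

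\begin{theorem}\label{exper}
For every $\beta>0$ there are a problem \eqref{lasso} in $\R^3$ with $\beta A^TA=\frac12I$, and a starting point, for which iPC II-1 with $\beta_k\equiv\beta$ and the parameters \eqref{rule} diverges. The solution lies in the relative interior of a facet, and all $d^k$ are nonzero.
\end{theorem}

\begin{proof}
By rescaling $A$ and $b$, we may take $\beta=1$. For a large number $\ell$, put $\sigma=\ell/\sqrt6$ and
\begin{gather*}
R=12\sigma,\qquad x^*=\sigma(1,1,10),\qquad\omega=100\ell,\\
u_1=(1,1,-2)/\sqrt6,\qquad u_2=-(1,1,1)/\sqrt3,\\
A=I/\sqrt2,\qquad b=(x^*-2\omega u_2)/\sqrt2.
\end{gather*}
By symmetry, the algorithm preserves the plane $\{x:x_1=x_2\}$. We write $(s,t)$ for the point $x^*+su_1+tu_2$ of this plane. In these coordinates
\[
F(s,t)=\tfrac12(s,t)+(0,\omega),
\]
and the section of $C$ is the rhombus with vertices
\[
(-\ell,0),\qquad(5\ell,0),\qquad(7\ell,4\sqrt2\ell),\qquad v=(\ell,4\sqrt2\ell).
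\]
The solution is $x^*=(0,0)$. Checking the normal cones gives
\begin{equation}\label{proj}
P_C(s,t)=\begin{cases}(s,0)&\text{if }-\ell\le s\le5\ell,\ t\le0,\\ v&\text{if }-2\le s\le0,\ t\ge40\ell.\end{cases}
\end{equation}
Start at $v$. We show that after every visit to $v$ the iterates move to the edge $t=0$ and later return to $v$. The constants in the $O$-terms below do not depend on the visit.

We always have $\|e_1^k\|\le0.4$ and $d^k=r^k/2+e_1^k$. In the two steps after a visit, $\|r^k\|\ge\ell/4-O(1)$, and so $\rho_k=2+O(1/\ell)$. By \eqref{proj}, these steps lead to $(\ell/2+O(1),0)$ and then to $(\ell/4+O(1),0)$.

Now suppose that $x^{k-1}=(s_{k-1},0)$ and $x^k=(s_k,0)$ with $-1\le s_k<s_{k-1}\le\ell$. Then $e_1^k=e_2^k=(-m_k,0)$, where
\[
m_k=0.4\min\{s_{k-1}-s_k,\ k^{-2}\}.
\]
The predictor is $y^k=(\eta_k,0)$ with $\eta_k=s_k/2-m_k$, and $d^k=(\eta_k/2,0)$. Assume for the moment that $\eta_k$ never vanishes. Then
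\begin{equation}\label{edge}
\rho_k=\frac{s_k+2m_k}{\eta_k},\qquad x^{k+1}=P_C\big(s_k/2-2m_k,\,-\rho_k\omega\big).
\end{equation}

As long as $\eta_k>0$, the iterates remain on the edge and $s_{k+1}=s_k/2-2m_k$. In the first of these steps $m_k=0.4k^{-2}$. In the later ones $s_{k-1}-s_k\ge s_k$, so
\begin{equation}\label{once}
m_k\ne0.4k^{-2}\quad\Longrightarrow\quad m_k\ge0.4s_k\quad\Longrightarrow\quad s_{k+1}<0.
\end{equation}
If $\eta_k$ stayed positive forever, then $s_k$ would be positive and decay geometrically, contradicting \eqref{once}. Let $k$ be the first index after the visit with $\eta_k<0$. For large $\ell$ we have $k\ge10$.

If $s_k>0$, then $|\eta_k|\le m_k$, and so $\rho_k\le-2$. If $s_k\le0$, then
\[
s_k=\eta_{k-1}-m_{k-1}>-m_{k-1},\qquad s_{k-1}-s_k\ge2m_{k-1}.
\]
As $(k-1)^2/k^2\ge0.8$, this gives $m_k\ge0.8m_{k-1}$. Hence $|s_k|\le1.25m_k$ and $\rho_k\le-6/13$. In both cases, \eqref{edge} and \eqref{proj} give $x^{k+1}=v$.

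It remains to choose $\ell$ so that no $\eta_k$ vanishes. Consider a first index $k$ with $\eta_k=0$; then $s_k>0$. Record $k$, the times of the previous visits to $v$, and which term attains the minimum in \eqref{rule} at each step up to $k$. There are countably many possible records.

For a fixed record, the formulas above express $\eta_k$ as a real analytic function of $\ell$ on an interval $(\ell_0,\infty)$, with $\ell_0$ independent of the record. Indeed, the only nonlinear operations occur in the two steps after a visit, and they involve norms of vectors of length at least $\ell/8-O(1)$.

By \eqref{once}, every step of type \eqref{edge} between the last visit and step $k$ uses $m_i=0.4i^{-2}$. Thus, with the record fixed and $\ell\to\infty$, we have $s_{k-1}/\ell\to c$ and $s_k/\ell\to c/2$ for some $c>0$. Now $\eta_k$ equals either $s_k/2-0.4k^{-2}$ or $0.9s_k-0.4s_{k-1}$. Hence $\eta_k/\ell$ has a positive limit, and this analytic function has at most countably many zeros. So all but countably many large $\ell$ have the required property.
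\end{proof}

\end{document}
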